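# Exact Edge Reciprocity of ACCORD Partial Correlation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The ACCORD estimator of a partial correlation network scales to very large problems because its rows can be computed separately. Every edge is therefore estimated twice, and the two estimates need not agree. We determine how often they do. For Gaussian data whose network has bounded components, we derive the joint law of the transposed entries that link different components. Rows may select a number of neighbors proportional to the sample size $n$, and the number of variables $p$ may be as large as $\exp(n^{o(1)})$. The law yields a sharp answer for independent variables. If rows select $\kappa n$ neighbors on average, then asymptotically at least a fraction $\mathbb P(|N(0,1)|>\sqrt\kappa)$ of the selections are reciprocated with the same sign, and this is the exact limit when $p/n\to\infty$. In particular, the least possible reciprocity on pure noise is $31.7\%$.

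## 1 Introduction

In a partial correlation network, two variables are adjacent when the corresponding entry of the precision matrix $\Theta^*=\Sigma^{-1}$ is nonzero. The network is undirected. Given data $X\in\mathbb R^{n\times p}$ with columns $x_1,\dots,x_p$ and $S=X^TX/n$, the ACCORD framework [10] estimates $\Omega^*=(\Theta^*_D)^{-1/2}\Theta^*$ by

$$\hat\Omega=\arg\min_{\Omega\in\mathbb R^{p\times p}}\ -\log\det\Omega_D+\tfrac12\operatorname{tr}(\Omega^T\Omega S)+\lambda\|\Omega_{-D}\|_1, \tag{1}$$

where $D$ and $-D$ denote the diagonal and off-diagonal parts. No symmetry is imposed. Kim, Lee and Won [9] exploit this freedom: row $i$ of $\hat\Omega$ minimizes

$$-n\log\omega_i+\tfrac12|X\omega|^2+n\lambda\|\omega_{-i}\|_1, \tag{2}$$

and they solve these $p$ problems in parallel by a semismooth Newton method. Problem (2) is also the penalized regression likelihood of [13].

The output is thus a signed directed graph. If row $i$ selects $j$, how likely is row $j$ to select $i$? Meinshausen and Bühlmann [11] proposed to reconcile nodewise regressions by the intersection (AND) or the union (OR) of the selections. Under their consistency conditions the two rules asymptotically coincide. The experiments in [9], however, include penalties at which the active sets are comparable to $n$. In that regime a single lasso regression is well understood [1, 2, 4, 12], but its law says nothing about agreement between rows.

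This paper answers the question. For independent variables with $p/n\to\infty$, the answer is

$$\text{fraction of selections that are reciprocated}\ \approx\ 2\bar\Phi\Big(\sqrt{\text{mean out-degree}/n}\Big), \tag{3}$$

where $\bar\Phi$ is the standard normal tail. We proceed in two steps. First, we couple transposed entries of $\hat\Omega$ with thresholded Gaussian vectors of explicit correlation. Second, we count edges. This is possible even when $p$ is far larger than $n$, because the coupling fails much more rarely than an edge is selected. All proofs are in the Appendix.

## 2 Joint law of transposed entries

### 2.1 Calibration as a scalar equation

The rows of $X$ are independent $N(0,\Sigma)$ vectors, and $p,\Sigma,\lambda$ depend on $n\to\infty$. Put $\alpha=\sqrt n\lambda$ and $\sigma_i=(\Theta^*_{ii})^{-1/2}$. We assume throughout that, for fixed $m$ and $K$:

- **(A1)** $\Sigma$ has unit diagonal and eigenvalues at least $1/K$. It is block diagonal with blocks $\Sigma_J$ of size at most $m$.
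- **(A2)** $\log p\le n^{o(1)}$ and $|\log\alpha|=o(\log n)$.

We call the index sets $J$ *modules* and write $J(j)$ for the module of node $j$. Assumption (A2) covers both $\lambda\asymp n^{-1/2}$ and $\lambda\asymp\sqrt{\log p/n}$.

**Definition 2.1 (Module thresholding).** For $g\in\mathbb R^J$ and $t>0$, let

$$\eta_J(g;t)=\arg\min_v\ \tfrac12v^T\Sigma_Jv-g^Tv+t\|v\|_1, \tag{4}$$

with coordinates $\eta_j$. For $j\in J$, let $h_j(g;t)=g_j-\Sigma_{j,J\setminus j}\,\eta_{J\setminus j}(g_{J\setminus j};t)$. With $g\sim N(0,\Sigma_J)$, put $A_J=\mathbb E\nabla_g\eta_J$, $\Pi_J=\Sigma_J^{1/2}A_J\Sigma_J^{1/2}$, and

$$\kappa=\frac1n\sum_J\mathbb E\|\eta_J\|_0,\quad \ell=\frac1n\sum_J\mathbb E\|\eta_J\|_1,\quad q=\frac1n\sum_J\mathbb E\,\eta_J^T\Sigma_J\eta_J,\quad \chi=\frac1n\sum_J\operatorname{tr}\Pi_J^2. \tag{5}$$

For a singleton module, $\eta_J$ is soft thresholding and $h_j=g_j$.

**Proposition 2.2.** *For every $t>0$ we have $\kappa=q+t\ell$ and $0<\chi<q<\kappa$. There is a unique $t>0$ such that $\kappa(t)<1$ and*

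$$\alpha^2=t^2\,\frac{1-\kappa(t)}{1-q(t)}. \tag{6}$$

Unless stated otherwise, $t$ now denotes this solution and (5) is evaluated there. Define

$$a=2\bar\Phi(t),\qquad \rho=\frac{1-q}{1-\chi}\in(0,1). \tag{7}$$

### 2.2 Gaussian coupling of several rows

**Theorem 2.3.** *Fix $k\ge2$. There is $c>0$ such that the following holds for all large $n$ and every set $\mathcal N$ of $k$ nodes in distinct modules. On an extension of the probability space there are jointly Gaussian vectors $g^{ij}\sim N(0,\Sigma_{J(j)})$, for $i\ne j$ in $\mathcal N$, whose only nonzero cross-covariances are*

$$\mathbb E\,g^{ij}_j\,g^{ji}_i=\rho\,\sigma_i\sigma_j. \tag{8}$$

*With probability at least $1-\exp(-n^c)$, for all $i\neq j$ in $\mathcal N$,*

$$\Big|\sigma_i\hat\Omega_{ii}-\frac1{\sqrt{1-\kappa}}\Big|\le n^{-1/11},\qquad \Big|\sqrt n\,\hat\Omega_{ij}-\frac{\alpha\,\eta_j(g^{ij};t)}{t(1-\kappa)}\Big|\le n^{-1/11}, \tag{9}$$

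*and $\operatorname{sign}\hat\Omega_{ij}=\operatorname{sign}\eta_j(g^{ij};t)$ unless $\big||h_j(g^{ij};t)|-t\big|\le n^{-1/11}$. Here $\operatorname{sign}0=0$.*

*Remark 2.4.* Take $\Sigma=I$, and let $r$ be the lasso residual map of the columns other than $i$ and $j$. Up to scaling, row $i$ decides on $j$ through $x_j^Tr(x_i)$, while row $j$ decides on $i$ through $x_i^Tr(x_j)$. For a symmetric linear map $r$ these numbers would be equal. The proof shows that $\rho$ is the share of the variance of $r$ carried by its best linear approximation, and that this approximation is a ridge regression.

## 3 Counting reciprocated edges

### 3.1 A law of large numbers

Consider ordered pairs $(i,j)$ in different modules. Let $N$ count those with $\hat\Omega_{ij}\ne0$, and let $N_\pm$ count those with $\pm\hat\Omega_{ij}\hat\Omega_{ji}>0$. Thus $N_+/N$ is the fraction of these selections that are reciprocated with the same sign, and $N_-/N$ is the fraction reciprocated with the opposite sign.

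**Proposition 3.1.** *Suppose $p^2a\to\infty$. Then, summing over these pairs,*

$$N=\sum\mathbb P\big(\eta_j(g^{ij};t)\ne0\big)+o_P(p^2a),$$

$$N_\pm=\sum\mathbb P\big(\pm\eta_j(g^{ij};t)\,\eta_i(g^{ji};t)>0\big)+o_P(p^2a).$$

The hypothesis says only that the expected number of such selections diverges.

### 3.2 A sharp bound for independent variables

Let $G\sim N(0,1)$. For $\Sigma=I$ and $\gamma=p/n$, the quantities in (5) are

$$\kappa=\gamma a,\qquad q=\gamma\,\mathbb E(|G|-t)_+^2,\qquad \chi=\gamma a^2. \tag{10}$$

**Theorem 3.2.** *Let $\Sigma=I$ and $p^2a\to\infty$, and put $\theta=\sqrt{(1-\rho)/(1+\rho)}$. The mean out-degree is $N/p=(1+o_P(1))\kappa n$, and*

$$\frac{N_\pm}N=R_\pm+o_P(1),\qquad R_\pm=\mathbb E\big[2\bar\Phi(\theta^{\pm1}G)\mid G>t\big]. \tag{11}$$

*For every aspect ratio and every penalty,*

$$R_+\ \ge\ 2\bar\Phi(\sqrt\kappa)\ >\ 2\bar\Phi(1)=0.3173\ldots \tag{12}$$

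When $\gamma$ and $\alpha$ are fixed, $R_-$ is a positive constant. A positive fraction of the selected pairs then receive opposite signs from their two rows.

### 3.3 Many more variables than samples

Call a node *isolated* if its module is a singleton.

**Theorem 3.3.** *Suppose $p/n\to\infty$ and $n\lambda^2/(2\log(p/n))\to b\in[0,1)$. Suppose the fraction of isolated nodes tends to $f$, and every other node has $\sigma_i\le\bar\sigma$ for a fixed $\bar\sigma<1$. Then, in probability,*

$$\frac N{np}\to1-b,\qquad \frac{N_+}N\to2f^2\,\bar\Phi\big(\sqrt{1-b}\big),\qquad \frac{N_-}N\to0 .$$

The case $f=1$ is (3), so the first inequality in (12) is sharp for every limiting $\kappa\in(0,1]$. Taking also $b=0$ shows that the constant $0.3173\ldots$ is optimal. On pure noise, the OR graph can therefore have $1/\bar\Phi(1)-1\approx5.3$ times as many edges as the AND graph, and asymptotically no more.

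**Comparison to exact asymptotics for the lasso.** For one row and $p\asymp n$, equation (6) is the known lasso fixed-point equation [1, 4, 12] in the parametrization (2), and we claim no novelty for it. The value $q\sim1/\log(p/n)$ that arises at $b=0$ matches the risk of basis pursuit found in [17].

The closest result on two regressions is that of Celentano and Montanari [3], who characterize two fits on a common design in the proportional regime. Their theory gives inner products of residuals to leading order $n$. Transposed entries depend instead on fluctuations of order $\sqrt n$, with each response acting as a regressor for the other. Theorem 3.3 further requires their joint law on events whose probability is of order $n/p$.

Our proofs use the leave-one-out idea of [6], the martingale embedding of [7], and the split into linear and nonlinear Hermite parts familiar from kernel random matrices [5]. The function in (3) is the tail dependence coefficient of Hüsler and Reiss [8].

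## 4 Numerical illustration

Table 1 evaluates the formulas for $\Sigma=I$ at the dimensions used in [9, Section 4.2]. These are values of the asymptotic formulas, not simulation results.

| $\lambda$ | 0.20 | 0.15 | 0.10 | 0.07 |
|---|---|---|---|---|
| $\kappa$ | 0.25 | 0.49 | 0.75 | 0.88 |
| $\rho$ | 0.95 | 0.89 | 0.83 | 0.80 |
| $R_+$ | 0.68 | 0.58 | 0.51 | 0.48 |
| $2\bar\Phi(\sqrt\kappa)$ | 0.62 | 0.48 | 0.39 | 0.35 |

Table 1: Reciprocity for $n=100$ and $p=1000$.

Disagreement is visible even for sparse estimates, because $1-2\bar\Phi(\sqrt\kappa)\sim\sqrt{2\kappa/\pi}$ as $\kappa\to0$. With $n=365$, the sample size of the cancer data in [9], and nine selections per row, (3) leaves about $12\%$ of the selections unreciprocated.

## 5 Conclusion

We obtained the joint law of the two estimates that ACCORD makes of a pair, an exact formula for their rate of agreement, and the optimal lower bound on that rate for independent variables. The results concern Gaussian data and pairs in different bounded components. Connected networks are not covered, and the exponent in (9) has not been optimized.

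## References

[1] M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory*, 58(4), 2012.

[2] P. C. Bellec and C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.*, 51(2), 2023.

[3] M. Celentano and A. Montanari. CAD: Debiasing the Lasso with inaccurate covariate model. arXiv:2107.14172, 2021.

[4] M. Celentano, A. Montanari, and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, 51(5), 2023.

[5] X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.*, 2(4), 2013.

[6] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.*, 110(36), 2013.

[7] R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 48(5), 2020.

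[8] J. Hüsler and R.-D. Reiss. Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.*, 7(4), 1989.

[9] D. Kim, S. Lee, and J.-H. Won. Partial correlation network estimation by semismooth Newton methods. *Advances in Neural Information Processing Systems*, 2025.

[10] S. Lee, J. Bang, Y. Kim, H. Choi, S.-Y. Oh, and J.-H. Won. Learning massive-scale partial correlation networks in clinical multi-omics studies with HP-ACCORD. arXiv:2412.11554.

[11] N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.*, 34(3), 2006.

[12] L. Miolane and A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.*, 49(4), 2021.

[13] N. Städler, P. Bühlmann, and S. van de Geer. $\ell_1$-penalization for mixture regression models. *TEST*, 19(2), 2010.

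[14] R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Stat.*, 7, 2013.

[15] R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *Ann. Statist.*, 40(2), 2012.

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4), 2012.

[17] G. Wang, K. Donhauser, and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*, 2022.

# Supplementary Material

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ do not depend on $n$.

## A Proof of Proposition 2.2

In this section $t>0$ is arbitrary and $a=2\bar\Phi(t)$.

### A.1 Properties of module thresholding

We use the following *deletion test* repeatedly. Let $F$ be the sum of a smooth convex function, a term $t|v_j|$, and a convex function of the other coordinates. Suppose $F$ has a unique minimizer $\hat v$. Let $v^\circ$ minimize $F$ subject to $v_j=0$, and let $\Delta$ be the $j$th partial derivative of the smooth part at $v^\circ$. Then
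$$F(v)\ge F(v^\circ)+\Delta v_j+t|v_j|.$$
If $|\Delta|\le t$, then $\hat v=v^\circ$. Otherwise $v^\circ$ is not optimal, and the inequality forces $\hat v_j\Delta<0$. In particular, $\eta_j\ne0$ exactly when $|h_j|>t$, and then $\eta_j$ has the sign of $h_j$.

The map $\eta_J$ is odd in $g$ and vanishes exactly when $\|g\|_\infty\le t$. By strong convexity it is $C$-Lipschitz in $(g,t)$. Hence

$$|\eta_J(g;t)|\le C\sum_{l\in J}(|g_l|-t)_+. \tag{13}$$

Outside the null sets $\{|h_j|=t\}$, the signs of $\eta_J$ are locally constant, and $\Sigma_J^{1/2}\nabla\eta_J\Sigma_J^{1/2}$ is an orthogonal projection of rank $\|\eta_J\|_0$. Therefore $n\kappa=\sum_J\operatorname{tr}\Pi_J$, $\Pi_J\succeq0$, and

$$\|\Pi_J\|\le\mathbb P(\|g\|_\infty>t)\le\min\{ma,\ 1-c\min(t,1)^m\}. \tag{14}$$

For $\varepsilon\le1/(1+t)$ we also have

$$\mathbb P\big(\big||h_j(g;t)|-t\big|\le\varepsilon\big)\le C\varepsilon(1+t)a. \tag{15}$$

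Indeed, the event $\|g_{J\setminus j}\|_\infty>t$ has probability at most $ma$, and $h_j$ has bounded density given $g_{J\setminus j}$. Off this event $h_j=g_j$, and Mills' ratio applies.

### A.2 Existence and uniqueness

Optimality in (4) gives $g^T\eta_J=\eta_J^T\Sigma_J\eta_J+t\|\eta_J\|_1$. Gaussian integration by parts turns this into $\kappa=q+t\ell$.

The projection of $\eta_J$ onto linear functions of $g$ is $A_Jg$, and $\mathbb E|\Sigma_J^{1/2}A_Jg|^2=\operatorname{tr}\Pi_J^2$. Since $\eta_J$ is not linear, $0<\chi<q<\kappa$.

The optimal value of (4) is $-\frac12\eta_J^T\Sigma_J\eta_J$. It is concave in $t$ with derivative $\|\eta_J\|_1$. Thus $q'=-2\ell$ and $\ell$ is nonincreasing. For $t<t'$, it follows that $\kappa(t')-\kappa(t)\le-(t'-t)\ell(t')<0$. Hence $\{\kappa<1\}$ is an interval $(t_0,\infty)$, on which (6) reads

$$\Psi(t):=\frac1{t^2}+\frac{\ell(t)}{t(1-\kappa(t))}=\frac1{\alpha^2}. \tag{16}$$

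Both terms of $\Psi$ are continuous and decreasing, and $\Psi$ runs from $\infty$ to $0$. $\square$

## B Proof of Theorem 2.3

### B.1 Notation and standard facts

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-n^c)$ for some $c>0$ and all large $n$. Write $\xi\prec B$, or $\xi=O_\prec(B)$, if $|\xi|\le n^\varepsilon B$ w.o.p. for every $\varepsilon>0$. All such bounds below are uniform in nodes, modules and deterministic parameters. They therefore survive union bounds over $\exp(n^{o(1)})$ cases.

Suppose $B\ge\exp(-n^{o(1)})$ is deterministic, and $|\xi|$ is bounded by a polynomial in $n$, $p$ and the norms of the Gaussian inputs. By Hölder's and Markov's inequalities, $\xi\prec B$ is then equivalent to the following: for every $\varepsilon>0$ there is $c>0$ with $\|\xi\|_{L^{n^c}}\le n^\varepsilon B$ for large $n$. This lets us pass $\prec$ through expectations, conditional expectations and integrals.

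We use four standard Gaussian facts.

- **(G1)** For a function $F$ of a standard Gaussian vector, $\|F-\mathbb EF\|_{L^d}\le C\sqrt d\,\|\nabla F\|_{L^d}$ for $d\ge2$. Thus $\nabla F\prec B$ implies $F-\mathbb EF\prec B$.
- **(G2)** Let $W$ have $n$ independent $N(0,\Gamma)$ rows, with $\Gamma$ of bounded size and norm. For $y$ and $P$ independent of $W$ with $\|P\|\le1$, we have $W^Ty\prec|y|$ and $W^TPW-(\operatorname{tr}P)\Gamma\prec\sqrt n$.
- **(G3)** $\|X\|^2\prec n+p$. By the Gaussian tail of the operator norm and a union bound, $\max_{|T|\le mn}\|X_T\|^2\prec n$.
- **(G4)** For $e\sim N(0,I_n)$, Bessel's inequality gives $\|\mathbb E[F(e)e^T]\|_F^2\le\mathbb E|F(e)|^2$.

Put $\mu=n\lambda=\alpha\sqrt n$. For a set $Z$ of columns of $X$, let
$$V_Z(y)=\min_\beta\ \tfrac12|y-Z\beta|^2+\mu\|\beta\|_1 .$$
Almost surely, the minimizer $\beta_Z(y)$ is unique for all $y$ and has at most $n$ nonzero entries [14]. With strict convexity of $-\log$, this also makes the minimizer of (2) unique.

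The residual $r_Z(y)=y-Z\beta_Z(y)=\nabla V_Z(y)$ is the projection of $y$ onto $\{u:\|Z^Tu\|_\infty\le\mu\}$. It is odd and $1$-Lipschitz. For almost every $y$, its Jacobian $P_Z(y)$ is an orthogonal projection of rank $n-\|\beta_Z(y)\|_0$ [15]. Moreover,

$$y^Tr_Z(y)=|r_Z(y)|^2+\mu\|\beta_Z(y)\|_1\ \ge\ V_Z(y)\ \ge\ \tfrac12|y|^2\min\{1,\mu/\|Z^Ty\|_\infty\}. \tag{17}$$

The last bound follows by inserting a multiple of $y$ into the dual formula $V_Z(y)=\max\{y^Tu-|u|^2/2:\|Z^Tu\|_\infty\le\mu\}$.

Let $e\sim N(0,I_n)$ be independent of $X$. Since $\|Z^Te\|_\infty\prec\sqrt n$, (17) gives, uniformly in $s_0\ge1/2$,

$$n/\big(e^Tr_Z(s_0e)\big)\prec1. \tag{18}$$

By continuity we can therefore fix a deterministic $s$ with $1\le s\prec1$ and $\mathbb E[s\,e^Tr_X(se)]=n$. Define

$$\zeta=s^{-2},\qquad \nu^2=\tfrac1n\mathbb E|r_X(se)|^2,\qquad H_Z=\mathbb E_eP_Z(se)=\tfrac1s\mathbb E_e[r_Z(se)e^T],\qquad \delta=n^{-1/5}.$$

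Then $\mathbb E\operatorname{tr}H_X=n\zeta$. The Cauchy–Schwarz inequality and (17) give $1/s\le\nu\le1$.

### B.2 Main argument

We need five lemmas. The first describes the effect of adding a few columns.

**Lemma B.1.** *Let $W$ have independent $N(0,\Gamma)$ rows, where $\Gamma$ is a principal submatrix of $\Sigma$ of bounded size, and let $Z,e,W$ be independent. Fix $s_0\in[1/2,2s]$. Put $\hat\zeta=e^Tr_Z(s_0e)/(ns_0)$ and $w=W^Tr_Z(s_0e)$. Let $s'$ be random with $s'-s_0\prec n^{-1/4}$.*

*(a) If $v\prec n^{-1/2}$ is random, then $W^Tr_Z(s'e+Wv)=w+n\hat\zeta\,\Gamma v+O_\prec(n^{1/4})$.*

*(b) Let $\psi$ be a random closed convex function, possibly taking the value $+\infty$, with a subgradient of size $O_\prec(\sqrt n)$ at $0$. Let $v^\circ$ minimize $w^Tv+\frac12n\hat\zeta\,v^T\Gamma v+\psi(v)$. Then $v^\circ\prec n^{-1/2}$, and every minimizer $\hat v$ of $V_Z(s'e+Wv)+\psi(v)$ satisfies $\hat v-v^\circ\prec n^{-3/4}$.*

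In the remaining lemmas, $Z$ is $X$ with boundedly many modules removed, possibly none, and $\hat\zeta$ refers to $s_0=s$.

**Lemma B.2.** *We have $\hat\zeta-\zeta\prec n^{-1/4}$, $\ |r_Z(se)|/\sqrt n-\nu\prec n^{-1/4}$, and $\|H_Z\|_F-\mathbb E\|H_X\|_F\prec n^{1/4}$.*

**Lemma B.3.** *We have $\alpha/\nu-t\prec\delta$ and $\zeta-(1-\kappa)\prec\delta$. In particular $t$, $1/t$ and $1/(1-\kappa)$ are at most $n^{o(1)}$.*

**Lemma B.4.** *We have $s^2\|H_Z\|_F^2/(n\nu^2)-\rho\prec\delta$.*

Let $e_i=X(\Omega^*_i)^T$, where $\Omega_i^*$ is row $i$ of $\Omega^*$. This is a standard Gaussian vector determined by $X_{J(i)}$, and $\mathbb E[e_ix_l^T]=\sigma_i1\{l=i\}I_n$. In particular, $e_i$ is independent of the columns other than $i$.

**Lemma B.5.** *Let $Z$ be $X$ without the modules of $\mathcal N$, and put $\xi^{ij}=X_{J(j)}^Tr_Z(se_i)/(\sqrt n\nu)$. There are Gaussian vectors $g^{ij}$ with the law in Theorem 2.3 such that $\xi^{ij}-g^{ij}\prec\sqrt\delta$.*

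**Proof of Theorem 2.3.** Fix $i\in\mathcal N$. Take $Z$ as in Lemma B.5, and let $W$ consist of the removed columns other than $i$. Then $Z,e_i,W$ are independent.

On the removed modules write $\omega=s'\Omega_i^*+v$ with $v_i=0$, so that $s'=\sigma_i\omega_i$. Minimizing (2) over the other coordinates leaves, up to a constant,

$$-n\log s'+V_Z(s'e_i+Wv)+\mu\|s'\Omega^*_{i,-i}+v\|_1. \tag{19}$$

Let $L(s')$ be the minimum of (19) over $v$. It is convex in $s'$. For deterministic $s'\in[1/2,2s]$, Lemma B.1(b) with $s_0=s'$ shows that the optimal $v$ is $O_\prec(n^{-1/2})$. Hence
$$L(s')=-n\log s'+V_Z(s'e_i)+O_\prec(\sqrt n).$$
The main term is $n/(4s^2)$-strongly convex on this interval, and its derivative at $s$ is $ns(\hat\zeta-\zeta)\prec n^{3/4}$. Thus $L(s\pm n^{-1/4+\varepsilon})>L(s)$ w.o.p. for every small $\varepsilon>0$. By convexity, $\sigma_i\hat\Omega_{ii}-s\prec n^{-1/4}$.

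Now apply Lemma B.1(b) with $s_0=s$ and $s'=\sigma_i\hat\Omega_{ii}$. The quadratic problem splits over modules, which gives
$$\sqrt n\,\hat\Omega_{ij}=-(\nu/\zeta)\,\eta_j(\xi^{ij};\alpha/\nu)+O_\prec(n^{-1/4}).$$

The same argument applies under the constraint $\omega_j=0$, by setting $\psi=+\infty$ off $\{v_j=0\}$. The constrained minimizer $\omega^\circ$ has $X\omega^\circ=r_Z(s'e_i+Wv)$ at the corresponding $(s',v)$. Lemma B.1(a) then gives
$$x_j^TX\omega^\circ/(\sqrt n\nu)=h_j(\xi^{ij};\alpha/\nu)+O_\prec(n^{-1/4}).$$
By the deletion test, $\hat\Omega_{ij}\ne0$ exactly when the left side exceeds $\alpha/\nu$ in absolute value, and $\hat\Omega_{ij}$ then has the opposite sign.

Finally, substitute Lemmas B.3 and B.5, and replace every $g^{ij}$ by $-g^{ij}$. All errors are $O_\prec(n^{-1/10})$, which proves the theorem. $\square$

### B.3 Proof of Lemma B.1

Drop the subscript $Z$. For fixed $s''>0$ and $|\vartheta|<1$, the map $e\mapsto e+\vartheta r(s''e)/s''$ is a bi-Lipschitz bijection with Jacobian determinant $(1+\vartheta)^{\operatorname{tr}P(s''e)}$. Changing variables in the Gaussian integral gives

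$$\mathbb E\exp\Big(\operatorname{tr}P(s''e)\log(1+\vartheta)-\vartheta\frac{e^Tr(s''e)}{s''}-\frac{\vartheta^2|r(s''e)|^2}{2s''^2}\Big)=1 .$$

Take $\vartheta=\pm n^{-1/2}$. Since $\operatorname{tr}P\le n$ and $|r(s''e)|\le s''|e|$, Markov's inequality yields

$$\operatorname{tr}P(s''e)-e^Tr(s''e)/s''\prec\sqrt n. \tag{20}$$

For (a), a linear change of $W$ and $v$ reduces to $\Gamma=I$. First let $(s',v)$ be deterministic, in the box $|s'-s_0|\le n^{-1/4+\varepsilon}$, $|v|\le n^{-1/2+\varepsilon}$, with $\varepsilon$ small.

The vector $y=s'e+Wv$ is $N(0,s''^2I)$, where $s''^2=s'^2+|v|^2$. The matrix $W-yv^T/s''^2$ is independent of $y$ and has row covariance $I-vv^T/s''^2$. By (G2), (20) and the Lipschitz property of $r$,

$$W^TP(y)W=\operatorname{tr}P(y)\,I+O_\prec(\sqrt n+n|v|)=n\hat\zeta I+O_\prec\big(\sqrt n+n|v|+n|s'-s_0|\big).$$

Integrate this along the segment from $0$ to $v$. By Fubini's theorem, almost surely $r$ is differentiable at almost every point concerned. Also $W^T(r(s'e)-r(s_0e))\prec\sqrt n|s'-s_0|$ by (G2). The error in (a) is therefore $O_\prec(n^{1/4+2\varepsilon})$.

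This error is $O_\prec(n)$-Lipschitz in $(s',v)$. A net of polynomial size shows that w.o.p. it is at most $n^{1/4+3\varepsilon}$ on the whole box. As $\varepsilon$ is arbitrary, (a) follows.

For (b), the quadratic problem is $n\hat\zeta/K$-strongly convex. Since $1/\hat\zeta\prec1$ by (18) and $w\prec\sqrt n$, we get $v^\circ\prec n^{-1/2}$.

Suppose $|\hat v-v^\circ|>R:=n^{-3/4+5\varepsilon}$, and move from $v^\circ$ toward $\hat v$ by the distance $R$. By convexity the true objective does not increase, while the quadratic objective increases by at least $n\hat\zeta R^2/(2K)$. By the uniform bound above, the two increments differ by at most $CRn^{1/4+3\varepsilon}$. This is impossible w.o.p. $\square$

### B.4 Proof of Lemma B.2

Let $J$ be a module outside $Z$, and let $\beta_J$ be its block of coefficients in the lasso of $se$ on $Z^+=[Z,X_J]$. Then $\beta_J$ minimizes $V_Z(se-X_Jv)+\mu\|v\|_1$, and $r_{Z^+}(se)=r_Z(se-X_J\beta_J)$. With $w=X_J^Tr_Z(se)$, Lemma B.1 gives

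$$\beta_J=\frac{\eta_J(w;\mu)}{n\hat\zeta}+O_\prec(n^{-3/4}),\qquad X_J^Tr_{Z^+}(se)=w-\Sigma_J\eta_J(w;\mu)+O_\prec(n^{1/4}). \tag{21}$$

Thus $\beta_J\prec n^{-1/2}$ and $|r_{Z^+}(se)-r_Z(se)|\prec1$. In view of (G4), it suffices to treat $Z=X$. Since $\beta_X$ has at most $n$ nonzero entries, we also get $|\beta_X(se)|\prec1$.

Consider two designs $X,X'$ with a common response $y$. Monotonicity of the subdifferential of $\|\cdot\|_1$ gives $(\beta-\beta')^T(X^Tr-X'^Tr')\ge0$. Substituting $X\beta=y-r$ and $X'\beta'=y-r'$ gives

$$|r-r'|^2\le r'^T(X-X')\beta-r^T(X-X')\beta'\le\|X-X'\|\,|y|\,(|\beta|+|\beta'|).$$

The set $\mathcal G=\{X:\mathbb E_e|\beta_X(se)|^2\le n^{2\varepsilon}\}$ has overwhelming probability. For $X,X'\in\mathcal G$ with $\|X-X'\|_F\le n^\varepsilon$, we obtain
$$\mathbb E_e|r_X(se)-r_{X'}(se)|^2\le2s\,n^{1/2+2\varepsilon}.$$

Let $F(X)$ be any of $(\mathbb E_e|r_X(se)|^2)^{1/2}$, $\mathbb E_e[e^Tr_X(se)]/\sqrt n$, or $s\|H_X\|_F$. Each is a $1$-Lipschitz function of $r_X(s\,\cdot)\in L^2$, the last by (G4).

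Both $\mathcal G\cap\{F\le\operatorname{med}F\}$ and $\mathcal G\cap\{F\ge\operatorname{med}F\}$ have probability at least $1/3$. By Gaussian concentration, $X$ is w.o.p. within Frobenius distance $n^\varepsilon$ of both. Hence $F-\operatorname{med}F\prec n^{1/4}$, and the median may be replaced by $\mathbb EF$ or $(\mathbb EF^2)^{1/2}$.

Finally, by (G1), the variables $|r_X(se)|$ and $e^Tr_X(se)/\sqrt n$ fluctuate by $O_\prec(1)$ given $X$. $\square$

### B.5 Proof of Lemma B.3

Put $\tau=\alpha/\nu+\delta$. In this subsection and the next, $\eta_J,A_J,\Pi_J$, the quantities (5), and $a$ are evaluated at $\tau$.

Let $r=r_X(se)$ and $\beta=\beta_X(se)$. Let $r^J$ be the residual of $se$ without module $J$, and put $g_J=X_J^Tr^J/|r^J|$. This vector is exactly $N(0,\Sigma_J)$.

The optimality conditions show that $\beta_J=0$ exactly when $\|g_J\|_\infty\le\mu/|r^J|$. By Lemma B.2, this threshold is $\alpha/\nu+O_\prec(n^{-1/4})$, so it is at most $\tau$ w.o.p. Thus $\beta_J=0$ implies $\eta_J(g_J)=0$, and (21) becomes

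$$\frac{\sqrt n\zeta}\nu\beta_J=\eta_J(g_J)+\epsilon_J,\qquad \epsilon_J\prec\delta\,1\{\beta_J\ne0\}, \tag{22}$$

$$\frac{X_J^Tr}{\sqrt n\nu}=g_J-\Sigma_J\eta_J(g_J)+O_\prec(\delta). \tag{23}$$

At most $n$ modules are active, and each is active with probability at least $a-\exp(-n^c)$. Therefore

$$pa\le Cn. \tag{24}$$

For $j\in J$, let $r^\circ$ be the residual without column $j$. Lemma B.1 with the constraint $v_j=0$ gives $x_j^Tr^\circ/(\sqrt n\nu)=h_j(g_J;\tau)+O_\prec(\delta)$. The deletion test and (15) then show that
$$\mathbb P(\beta_j\ne0)=\mathbb P(\eta_j(g_J)\ne0)+O_\prec(\delta a).$$
Sum over $j$, using (24) and $n\zeta=n-\mathbb E\|\beta\|_0$. Next take expectations in the identity in (17), using (22). The results are

$$\zeta=1-\kappa(\tau)+O_\prec(\delta),\qquad 1=\nu^2+\alpha\nu\,\ell(\tau)/\zeta+O_\prec(\delta).$$

Since $1/\zeta\prec1$, the first relation gives $\kappa(\tau)<1$. Dividing the second by $\alpha^2$ gives $\Psi(\tau)=\alpha^{-2}+O_\prec(\delta)$. Both terms of (16) are decreasing, so
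$$|\tau^{-2}-t^{-2}|\le|\Psi(\tau)-\Psi(t)|\prec\delta .$$
Hence $\tau-t\prec\delta$, and $\bar\Phi(\tau)\sim\bar\Phi(t)$.

Finally, $|\eta_J(g;\tau)-\eta_J(g;t)|\le C|\tau-t|\,1\{\|g\|_\infty>\min(\tau,t)\}$ and $A_J=\mathbb E[\eta_Jg^T]\Sigma_J^{-1}$. Each summand in (5) therefore changes by $O_\prec(\delta a)$ between $\tau$ and $t$, where for $\kappa$ we use $\mathbb E\|\eta_J\|_0=\operatorname{tr}\Pi_J$. By (24), each of $\kappa,q,\chi$ changes by $O_\prec(\delta)$. $\square$

### B.6 Proof of Lemma B.4

*Step 1: the nonlinear part of thresholding is almost uncorrelated with the response.* Let $\eta_J^\perp(g)=\eta_J(g)-A_Jg$ and $\phi_J=\mathbb E_e[\eta_J^\perp(g_J)e^T]$. We claim that

$$\mathbb E\|\phi_J\|_F^2\prec a^2/n. \tag{25}$$

Let $e'$ be an independent copy of $e$, and let $z$ be the cosine of the angle between the residuals $r^J$ of $se$ and $se'$. Given $e'$ and $X$, the inner product of these residuals is odd and Lipschitz in $e$. Hence $z\prec n^{-1/2}$ by (G1) and Lemma B.2.

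Given $e,e'$ and the other modules, the two copies of $g_J$ are jointly Gaussian with cross-covariance $z\Sigma_J$. Let $c_d\ge0$ be the squared norm of the degree-$d$ Hermite component of $\eta_J$. Since $\eta_J$ is odd,
$$\mathbb E\|\phi_J\|_F^2=\mathbb E\Big[e^Te'\sum_{d\ge3}c_dz^d\Big].$$
Put $z_0=1/(1+\tau^2)$. Gaussian hypercontractivity and (13) give
$$\sum_dc_dz_0^d\le\sum_{j\in J}\|\eta_j\|_{L^{1+z_0}}^2\le Ca^{2/(1+z_0)}\le Ca^2,$$
where the last step uses $\log(1/a)\le C(1+\tau^2)$. Thus $|\sum_{d\ge3}c_dz^d|\le Ca^2(|z|/z_0)^3$ whenever $|z|\le z_0$. Since $e^Te'\prec\sqrt n$, (25) follows.

*Step 2: $H_X$ is close to a ridge residual matrix.* Let $C_J=\Pi_J(I-\Pi_J)^{-1}$ and $D_J=\Sigma_J^{-1/2}C_J\Sigma_J^{-1/2}$. These matrices are positive semidefinite, with norms $O_\prec(a)$ by (14). They satisfy $D_J(I-\Sigma_JA_J)=A_J$. Multiplying (23) by $D_J$ therefore gives
$$\eta_J(g_J)=\frac{D_JX_J^Tr}{\sqrt n\nu}+(I+D_J\Sigma_J)\eta_J^\perp(g_J)+\epsilon_J',\qquad \epsilon'_J\prec a\delta .$$
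Stack the modules, and put $Q=(I+XDX^T/(n\zeta))^{-1}$. By (22), the identity $se=r+X\beta$ becomes
$$se=Q^{-1}r+\frac\nu{\sqrt n\zeta}X\big[(I+D\Sigma)\eta^\perp+\epsilon+\epsilon'\big].$$
Multiply by $Q$ on the left and by $e^T/s$ on the right, and average over $e$. Using $\|Q\|\le1$ and (G4),
$$\|H_X-Q\|_F\prec n^{-1/2}\Big(\|X\|\,\|\phi\|_F+\big(\mathbb E_e|X(\epsilon+\epsilon')|^2\big)^{1/2}\Big).$$

The vector $\epsilon$ has at most $mn$ nonzero entries w.o.p., so $|X\epsilon|^2\prec n^2\delta^2$ by (G3). By (24), $(n+p)pa^2\le Cn^2$. Hence $|X\epsilon'|^2\prec n^2\delta^2$, and (25) gives $\mathbb E[\|X\|\,\|\phi\|_F]\prec\sqrt n$. Consequently,

$$\mathbb E\|H_X-Q\|_F\prec\sqrt n\,\delta. \tag{26}$$

*Step 3: the trace of $Q^2$.* Write $Q^{-1}=I+\sum_JY_JY_J^T$, where $Y_J=X_J\Sigma_J^{-1/2}C_J^{1/2}/\sqrt{n\zeta}$. Both $\operatorname{tr}Q$ and $\operatorname{tr}Q^2$ are $C\sqrt n$-Lipschitz in $(Y_J)_J$. By (G1) they fluctuate by $O_\prec(1)$. With (26) and $\mathbb E\operatorname{tr}H_X=n\zeta$, this gives $\operatorname{tr}Q/n=\zeta+O_\prec(\delta)$.

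Put $m_2=\operatorname{tr}Q^2/n$, and let $Q_J$ be $Q$ with module $J$ omitted. Omitting a module is a perturbation of rank at most $m$, so it changes both traces by at most $2m$. By (G2),
$$Y_J^TQ_JY_J=C_J+O_\prec(a\delta),\qquad Y_J^TQ_J^2Y_J=(m_2/\zeta)C_J+O_\prec(a\delta).$$
The Woodbury identity gives $QY_J=Q_JY_J(I+Y_J^TQ_JY_J)^{-1}$. Since $C_J(I+C_J)^{-2}=\Pi_J-\Pi_J^2$,
$$\|QY_J\|_F^2=(m_2/\zeta)\operatorname{tr}(\Pi_J-\Pi_J^2)+O_\prec(a\delta).$$
The left sides sum to $\operatorname{tr}Q-\operatorname{tr}Q^2$. By (24),
$$\zeta-m_2=m_2(\kappa-\chi)/\zeta+O_\prec(\delta).$$
Since $\zeta+\kappa=1+O_\prec(\delta)$, we obtain $m_2=\zeta^2/(1-\chi)+O_\prec(\delta)$.

By (26) and Lemma B.2, the same formula holds for $\|H_Z\|_F^2/n$. Finally, $s^2\zeta=1$, and $\nu^2=(1-\kappa)/(1-q)+O_\prec(\delta)$ by (6) and Lemma B.3. The lemma follows after replacing $\tau$ by $t$ as in Section B.5. $\square$

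### B.7 Proof of Lemma B.5

Condition on $Z$. Realize the removed modules as the values at time $1$ of independent Brownian motions $X_J(u)$ with row covariance $u\Sigma_J$. Let $e_i(u)$ be the corresponding standard Brownian motions. Define
$$F_u(y)=\mathbb E_e\,r_Z\big(sy+s\sqrt{1-u}\,e\big).$$
Then $X_{J(j)}(u)^TF_u(e_i(u))/(\sqrt n\nu)$ is a product of independent martingales. It is therefore a martingale, running from $0$ to $\xi^{ij}$.

Let $\Lambda(u)\,du$ be the covariation matrix of this finite family. By Itô's formula, each entry of $n\nu^2\Lambda(u)$ is a bounded linear combination of inner products among the vectors
$$F_u(e_i(u))\qquad\text{and}\qquad\nabla F_u(e_i(u))^Tx_l(u),\quad l\notin J(i).$$
These vectors have length $O_\prec(\sqrt n)$. We claim that their Jacobians in the Gaussian inputs have operator norm $O_\prec((1-u)^{-1/2})$.

Since $\|\nabla F_u\|\le s$, only the derivative of the second vector in $e_i(u)$ needs an argument. It equals $\sum_d x_l(u)_dB_d$, where $B_d$ is the Hessian of the $d$th component of $F_u$ at $e_i(u)$. For a unit vector $v$, Gaussian integration by parts and (G4) give
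$$\sum_d|B_dv|^2=\frac{s^2}{1-u}\Big\|\mathbb E_e\big[P_Z(se_i(u)+s\sqrt{1-u}\,e)\,v\,e^T\big]\Big\|_F^2\le\frac{s^2}{1-u}.$$
For symmetric $n\times n$ matrices $B_d$ and independent standard normals $G_d$, it is shown in [16] that
$$\mathbb P\Big(\Big\|\sum_d G_dB_d\Big\|>y\Big)\le2n\exp\Big(-\frac{y^2}{2\|\sum_d B_d^2\|}\Big).$$
As $x_l(u)$ is independent of $e_i(u)$, the claim follows.

Put $\bar\Lambda(u)=\mathbb E[\Lambda(u)\mid Z]$. By (G1), $\sqrt{1-u}\,\|\Lambda(u)-\bar\Lambda(u)\|\prec n^{-1/2}$, uniformly in $u$ and $Z$. Hence $\int_0^1\|\Lambda-\bar\Lambda\|\,du\prec n^{-1/2}$.

On an extension of the space, $\xi=\int_0^1\Lambda^{1/2}dB$ for a standard Brownian motion $B$. Given $Z$, the vector $\tilde g=\int_0^1\bar\Lambda^{1/2}dB$ is Gaussian with covariance $\operatorname{Cov}(\xi\mid Z)$. The inequality $\|\Lambda^{1/2}-\bar\Lambda^{1/2}\|^2\le\|\Lambda-\bar\Lambda\|$ and the Burkholder–Davis–Gundy inequality give $\xi-\tilde g\prec n^{-1/4}$.

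It remains to identify the covariance. By Lemma B.2, $\operatorname{Cov}(\xi^{ij}\mid Z)=\Sigma_{J(j)}+O_\prec(n^{-1/4})$. If $\{i,j\}\ne\{i',j'\}$, then changing the sign of a suitable module changes the sign of exactly one of $\xi^{ij}$ and $\xi^{i'j'}$. These vectors are therefore uncorrelated.

For $l\in J(j)$ and $l'\in J(i)$, independence of the modules and symmetry of $H_Z$ give
$$\mathbb E[\xi^{ij}_l\xi^{ji}_{l'}\mid Z]=\frac{\operatorname{tr}\big(\mathbb E[r_Z(se_i)x_{l'}^T\mid Z]\;\mathbb E[r_Z(se_j)x_l^T\mid Z]\big)}{n\nu^2}=1\{l=j,\,l'=i\}\,\sigma_i\sigma_j\frac{s^2\|H_Z\|_F^2}{n\nu^2}.$$

By Lemma B.4, $\operatorname{Cov}(\xi\mid Z)$ is within $O_\prec(\delta)$ of the covariance $\Xi$ prescribed in Theorem 2.3. The matrix $\Xi$ is positive definite, because the only nonzero canonical correlation between $g^{ij}$ and $g^{ji}$ is $\rho<1$.

Write $\tilde g=\operatorname{Cov}(\xi\mid Z)^{1/2}g_0$ with $g_0$ standard Gaussian and independent of $Z$, and set $g=\Xi^{1/2}g_0$. The same square-root inequality gives $g-\tilde g\prec\sqrt\delta$. $\square$

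## C Proof of Proposition 3.1

Fix one of the three counts. For an unordered pair $E=\{i,j\}$ in different modules, let $Y_E\in\{0,1,2\}$ be its contribution. Let $\tilde Y_E$ be the Gaussian counterpart, and put $y_E=\mathbb E\tilde Y_E=O(a)$.

By Theorem 2.3, w.o.p. $|Y_E-\tilde Y_E|\le2\cdot1_{B_E}$ for an event $B_E$ determined by $(g^{ij},g^{ji})$. By (15) and Lemma B.3, $\mathbb P(B_E)=o(a)$ and $\exp(-n^c)=o(a^2)$.

Choose one node from each module. For distinct pairs $E,E'$ of chosen nodes, Theorem 2.3 with $k\le4$ makes $(\tilde Y_E,B_E)$ and $(\tilde Y_{E'},B_{E'})$ independent. Hence, uniformly,
$$\mathbb E(Y_E-y_E)(Y_{E'}-y_{E'})=o(a^2),\qquad \mathbb E(Y_E-y_E)^2=O(a).$$
The sum of $|J(i)|\,|J(j)|\,(Y_E-y_E)$ over chosen pairs therefore has second moment $o(p^4a^2)+O(p^2a)=o(p^4a^2)$.

The average of this sum over all choices of nodes is the sum of $Y_E-y_E$ over all pairs in different modules. Minkowski's inequality finishes the proof. $\square$

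## D Proof of Theorem 3.2

Let $G,G'$ be jointly Gaussian standard normals with correlation $z\in(-1,1)$. By symmetry, and then by conditioning on $G$,

$$\mathbb P(G>t,G'>t)=2\,\mathbb P(G'>G>t)=\mathbb E\Big[2\bar\Phi\Big(G\sqrt{\tfrac{1-z}{1+z}}\Big);\ G>t\Big]. \tag{27}$$

Proposition 3.1 and (27) with $z=\pm\rho$ give the mean out-degree and (11).

For (12), define
$$M=\mathbb E[G\mid G>t],\qquad L=M-t,\qquad B=\mathbb E[(G-t)^2\mid G>t].$$
By (10), $q=\kappa B$ and $\chi=\kappa a$. Proposition 2.2 then gives $a<B<1$. Since $\kappa<1$,

$$\theta^2=\frac{\kappa(B-a)}{2-\kappa(B+a)}\le\kappa\,\frac{B-a}{2-B-a}\le\kappa\,\frac B{2-B}. \tag{28}$$

We claim that $B(M^2+1)\le2$. The variance of $G$ given $G>t$ is $B-L^2=1-ML$. This also equals $-L'(t)$, so $L$ decreases with the threshold. Therefore
$$B\,\bar\Phi(t)=2\int_t^\infty L(u)\bar\Phi(u)\,du\le2L^2\,\bar\Phi(t).$$
Thus $y=B/L^2$ lies in $[1,2]$. Substituting $ML=1-B(1-1/y)$ gives
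$$B(M^2+1)=y\big(1-B(1-1/y)\big)^2+B .$$
For fixed $y$, the right side is convex in $B\in[0,1]$. Its endpoint values are $y$ and $1+1/y$, and both are at most $2$. This proves the claim.

By the claim and (28), $\theta M\le\sqrt\kappa$. Since $\bar\Phi$ is convex and decreasing on $[0,\infty)$, Jensen's inequality gives
$$R_+\ge2\bar\Phi(\theta M)\ge2\bar\Phi(\sqrt\kappa).\qquad\square$$

## E Proof of Theorem 3.3

Put $\gamma=p/n$. Since $1>\kappa\ge\gamma a/m$, we have $t\to\infty$ and $t^2\ge(2+o(1))\log\gamma$.

We first show that $\eta_J$ behaves like coordinatewise soft thresholding $T_t$. By (A1), $|\Sigma_{jl}|\le1-1/K$ for $j\ne l$. Let $F_l$ be the event that $|g_j-\Sigma_{jl}g_l|\le t/K$ for all $j\in J\setminus l$. It is independent of $g_l$ and fails with probability at most $C\exp(-ct^2)$.

On $F_l\cap\{|g_l|>t\}$, the vector whose only nonzero entry is $T_t(g_l)$, at position $l$, satisfies the optimality conditions of (4). Consequently, outside an event of probability $Ca\exp(-ct^2)$, at most one coordinate of $g$ exceeds $t$ in absolute value, and $\eta_J=T_t(g)$.

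By (13) and the Cauchy–Schwarz inequality, the exceptional event contributes $o(a/t^2)$ to the second moments. Since $\mathbb E\,T_t(G)^2\sim2a/t^2$, we obtain, using (14) for $\chi$,
$$\kappa\sim\gamma a,\qquad q\sim2\kappa/t^2,\qquad \chi\le ma\kappa=o(q).$$

Equation (6) now reads $\alpha^2\sim t^2(1-\kappa)$. The lower bound on $t$ gives $1-\kappa\le b+o(1)$, so $\kappa$ is bounded away from zero. Hence $a\asymp1/\gamma$, $t^2\sim2\log\gamma$, and $\kappa\to1-b$. Also $p^2a\sim np\kappa\to\infty$, so Proposition 3.1 applies and gives $N/(np)\to1-b$.

In the formulas for $N_\pm$ we may replace $\eta_J$ by $T_t$ at a cost of $o(a)$ per pair, and then use (27) with $z=\pm\rho\sigma_i\sigma_j$. If $z\le\bar\sigma$, the probability in (27) is $o(a)$ uniformly. This covers all sign conflicts and all pairs containing a non-isolated node.

For two isolated nodes with equal signs, $z=\rho$, and
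$$t^2\,\frac{1-\rho}{1+\rho}=\frac{t^2(q-\chi)}{2-q-\chi}\to1-b .$$
Given $G>t$, the ratio $G/t$ tends to $1$ in probability. By bounded convergence in (27), such a pair is selected in both rows with the same sign with probability $\big(2\bar\Phi(\sqrt{1-b})+o(1)\big)a$. There are $(f^2+o(1))p^2$ such ordered pairs, and $N=(1+o_P(1))p^2a$. $\square$
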